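# Solving the Additive Attack–Defense Game for Arbitrary Smoothed Classifiers: A Cube Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and Vidal identified the equilibrium of a game between additive attacks and additive defenses when the decision boundary is locally linear. They left open curved boundaries, generalization for arbitrary classifiers, and guarantees on the optimization error. We address all three for classifiers smoothed with Gaussian noise. Let $R$ be the ratio of the $\ell_2$ perturbation budget to the per-coordinate noise level. For every classifier, accessed only through its labels, and every data distribution on $\mathbb R^m$, a Nash equilibrium can be computed to any fixed accuracy from $O(R^4)$ data points in time $\mathrm{poly}(m)\exp(O(R^3\log R))$. Lowering the exponent $3$ would refute the conjectured hardness of tensor PCA, and lowering it below $8/3$ would refute the randomized Exponential Time Hypothesis (ETH). For $\ell_\infty$ perturbations, the exponent is exactly $4$ under ETH.

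## 1 Introduction

A defense is usually judged by running the best known attack against it. This leaves open whether a better attack exists, and whether a better defense does. Pal and Vidal [1] proposed to settle both questions together through a zero-sum game. The attacker sees a data point and adds a bounded perturbation. The defender adds a random perturbation of its own without seeing the point. For locally linear binary classifiers, they proved that the Fast Gradient Method (FGM) and a classifier-dependent noise distribution are in equilibrium.

Their analysis relies on linearity throughout. Linearity makes FGM a best response to every defense, and it reduces generalization to counting the cells of a hyperplane arrangement. Even then, their defense is computed by a heuristic. Can one compute a provably optimal attack and defense for a classifier about which nothing is assumed?

Without noise one cannot, since a single misclassified point can hide from any black-box algorithm. We therefore play the game on top of standard Gaussian smoothing [2], and determine how the cost of solving it depends on the noise. Let $\epsilon$ be the perturbation budget, $\sigma$ the standard deviation of the noise in each coordinate, and $R=\max(1,\epsilon/\sigma)$. Randomized smoothing is normally used with $R$ a small constant.

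We make three contributions.

1. We compute globally near-optimal best responses for any classifier in time $\mathrm{poly}(m)\exp(\tilde O(R^3))$ when the perturbation set is an $\ell_2$ ball. For any convex perturbation set, the time is $\mathrm{poly}(m)\exp(\tilde O(R^4))$.

2. Within the same time bounds, we compute an approximate Nash equilibrium of the population game. The number of data points depends on neither the dimension nor the classifier. This is our main result.

3. We show that the exponent $3$ is optimal for $\ell_2$ under the conjectured hardness of tensor PCA, and that the exponent $4$ is optimal for $\ell_\infty$ under ETH.

Section 2 defines the game and Section 3 constructs best responses. Section 4 solves the game on a finite sample, and Section 5 passes to the population. Section 6 gives the lower bounds, and Section 7 discusses related work. Proofs not given in the text are in the Appendix.

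## 2 A Game Theoretic Setup Without Local Linearity

Let $f$ be any measurable classifier on $\mathbb R^m$, with any number of classes. Data points $x\sim p_X$ come with a label $\mathrm{lab}(x)$, which is $f(x)$ in [1]. The perturbation set $V$ is compact and convex, contains $0$, lies in the Euclidean ball of radius $\epsilon$, and admits polynomial-time projection. The main case is when $V$ is that ball.

As in [1], a deterministic attack is a function $a:\mathbb R^m\to V$ and a deterministic defense is a vector $d\in V$. Randomized strategies $s_A$ and $s_D$ are distributions over these. With $Z\sim\mathcal N(0,I)$, the accuracy is

$$U(s_A,s_D)=\mathbb E\,g_x(a(x)+d),\qquad g_x(v)=\Pr[f(x+v+\sigma Z)=\mathrm{lab}(x)].$$

The defender's utility is $2U-1$ and the attacker's is its negative. The true classifier now replaces its linearization, and the noise $\sigma Z$ is added without being charged to the budget. Thus the defender may smooth with any mixture of the Gaussians $\mathcal N(d,\sigma^2I)$, $d\in V$.

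**Definition 1 (Approximate equilibrium).** A pair $(s_A,s_D)$ is an $\alpha$-equilibrium if $\sup_d U(s_A,d)-\inf_a U(a,s_D)\le\alpha$.

In particular, neither player can improve the accuracy in their favor by more than $\alpha$ by deviating.

**Normalization.** Write $P_tF(z)=\mathbb E F(z+\sqrt tZ)$. After rescaling, $V$ lies in the ball of radius $R$ and $g_x=P_1F_x$ for a function $F_x:\mathbb R^m\to[0,1]$. If $\sigma>\epsilon$, the surplus noise is absorbed into $F_x$.

An *oracle* for $F$ computes a value $F(z;\zeta)\in[0,1]$ whose mean over a random seed $\zeta$ is $F(z)$. One evaluation of $f$ gives an oracle for $F_x$. Our upper bounds count real-number operations, random draws and oracle calls. For $\alpha\in(0,\frac12]$ and a sufficiently large absolute constant $C$, put

$$\mathcal T=\begin{cases}(R/\alpha)^{C(R^3/\alpha+R^2/\alpha^2)}&\text{if $V$ is the ball,}\\ (R/\alpha)^{CR^4/\alpha^2}&\text{for general $V$.}\end{cases}$$

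**Standard tools.** We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors. Let $\mathrm{He}_k$ be the Hermite tensors, so that $\mathrm{He}_1(Z)=Z$ and $\mathrm{He}_2(Z)=ZZ^\top-I$. For $F$ with values in $[0,1]$, differentiating the Gaussian density and applying Bessel's inequality give

$$\nabla^kP_tF(z)=t^{-k/2}\,\mathbb E[F(z+\sqrt tZ)\mathrm{He}_k(Z)],\qquad |\nabla^kP_tF|\le\sqrt{k!}\;t^{-k/2}.\tag{1}$$

For $Y\sim\mathcal N(a,I/S)$ and a vector-valued map $W$, the Gaussian Poincaré inequality is

$$\mathbb E|W(Y)-\mathbb EW(Y)|^2\le S^{-1}\,\mathbb E|\nabla W(Y)|^2.\tag{2}$$

Finally, if $\varphi$ takes values in an interval of length $\rho$ and $p'\propto p\,e^{\lambda\varphi}$, then Hoeffding's lemma gives

$$\mathrm{KL}(p_*\|p')\le \mathrm{KL}(p_*\|p)-\lambda(\mathbb E_{p_*}\varphi-\mathbb E_p\varphi)+\lambda^2\rho^2/8.\tag{3}$$

## 3 A Construction of Optimal Attacks and Best Responses

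For either player, finding a best response means maximizing a function $g=P_1F$ over $V$. Theorem 1 solves this nonconvex problem. Fix a maximizer $a_*$. Lemma 1 expresses the suboptimality of a Gaussian candidate through a vector field evaluated at $a_*$. Lemma 2 shows how to guess such evaluations without knowing $a_*$. Lemma 3 turns the guesses into a direction of improvement.

**Lemma 1 (Stein identity).** *Let $X=b+G$ with $G\sim\mathcal N(0,\Sigma)$, and let*

$$w(a)=\int_0^1\mathbb E\,\nabla g\big(b+t(a-b)+\sqrt{1-t^2}\,G\big)\,dt.$$

*Then $g(a)-\mathbb Eg(X)=(a-b)\cdot w(a)-\langle\Sigma,\nabla w(a)\rangle$ for every $a$.*

**Definition 2 (Queries).** Let $p_*$ be a probability measure on a space $\Omega$. A *query* is a map $W$ from $\Omega$ to a Euclidean space, together with a number $r>0$. It is *legal* if $\mathbb E_{p_*}|W-\mathbb E_{p_*}W|^2\le r^2$. An answer is *good* if it lies within $18r$ of $\mathbb E_{p_*}W$.

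**Lemma 2 (Guessing the answers).** *Suppose $\mathrm{KL}(p_*\|p_0)\le D$, where $D\ge1$. There is a randomized procedure that answers $L$ adaptively chosen queries using $\mathrm{poly}(L)e^{O(D)}$ samples from $p_0$, evaluations of the maps and vector operations. It has no access to $p_*$. With probability at least $(2L)^{-O(D)}$, every legal query receives a good answer.*

The success probability does not depend on the dimension of the answers. We apply the lemma to pairs $(Y,\text{seed})$, where

$$Y\sim\mathcal N(0,I/S)\ \text{ under }p_0,\qquad Y\sim\mathcal N(a_*,I/S)\ \text{ under }p_*.$$

Here $S\ge2$, and the seed is independent of $Y$ with the same law under both measures. We may take $D=SR^2/2$, so the aim is to keep $S$ small.

Querying $w$ directly gives an error of order $1/\sqrt S$, which Lemma 1 multiplies by $R$. This requires $S\approx R^2$. If we first guess the Jacobian of $w$ and subtract the corresponding linear map, the remainder fluctuates only by order $1/S$. Then $S\approx R$ suffices, but the resulting inequality is quadratic in $a_*$. For this reason our iterates are Gaussians rather than points.

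**Lemma 3 (Three queries separate a Gaussian from the optimum).** *Let $V$ be the ball and $\Pi$ the projection onto it. Let $X\sim\mathcal N(b,\Sigma)$ satisfy $\mathbb E|X|^2\le R^2$. There are three successive queries, each computable in time $\mathrm{poly}(m,S)$ and each legal if the preceding answers are good, with the following property. Three good answers yield a quadratic polynomial $Q$ such that*

$$Q(a_*)-\mathbb EQ(X)\ \ge\ g(a_*)-\mathbb Eg(\Pi X)-O\big(R/S+1/\sqrt S\big).\tag{4}$$

*The linear and quadratic coefficients of $Q$ have norm $O(R\sqrt S)$.*

*For general $V$ and any $b\in V$, a good answer to one legal query yields a vector $\ell$ with $|\ell|=O(1)$ and*

$$\ell\cdot(a_*-b)\ge g(a_*)-g(b)-72R/\sqrt S.\tag{5}$$

**Theorem 1 (Globally optimal best responses).** *Given an oracle for any measurable $F:\mathbb R^m\to[0,1]$, one can find $v\in V$ with $P_1F(v)\ge\max_VP_1F-\alpha$, with probability at least $1-\delta$, in time $\mathrm{poly}(m,\log\frac1\delta)\,\mathcal T$.*

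*Proof.* Let $V$ be the ball. Choose $S=O(R/\alpha+1/\alpha^2)$ so that the error in (4) is at most $\alpha/8$. Represent a Gaussian by its mean and second moment, which form a point of the convex set

$$\mathcal M=\{(b,M):M\succeq bb^\top,\ \operatorname{tr}M\le R^2\}.$$

This set has diameter $O(R^2)$. For a quadratic $Q$, the expectation $\mathbb EQ(X)$ is affine on $\mathcal M$, and its value at $(a_*,a_*a_*^\top)$ is $Q(a_*)$.

Run $L$ steps of online projected gradient ascent on $\mathcal M$. At the iterate $X_j$, use the polynomial $Q_j$ from Lemma 3. All $3L$ queries are answered by a single run of Lemma 2. If all answers are good, the regret bound for online gradient ascent [10] gives

$$\frac1L\sum_{j=1}^L\big(Q_j(a_*)-\mathbb EQ_j(X_j)\big)\le O\big(R^3\sqrt{S/L}\big)\le\frac\alpha8$$

for a suitable $L=O(R^6S/\alpha^2)$. The projections are semidefinite programs, and inverse-polynomial accuracy is enough for this bound. We abandon a run if a coefficient exceeds the bound in Lemma 3.

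By (4), some $j$ has $\mathbb Eg(\Pi X_j)\ge g(a_*)-\alpha/4$. Draw one candidate $\Pi X_j$ for each $j$. Since $g\le g(a_*)$ on $V$, Markov's inequality shows that some candidate is $\alpha/2$-optimal with probability at least $1/2$.

A run therefore succeeds with probability at least $(2L)^{-O(SR^2)}$. Repeat it $(2L)^{O(SR^2)}\log(2/\delta)$ times. Estimate $g$ at all candidates to within $\alpha/4$ by sampling, with total failure probability $\delta/2$, and return the best.

For general $V$, run gradient ascent on $V$ itself using (5), with $S$ and $L$ of order $R^2/\alpha^2$, and finish in the same way. ∎

## 4 Approximation Properties: How many rounds of cat and mouse are needed?

Given data points $x_1,\dots,x_n$, consider the empirical game

$$U_n(\mathbf a,d)=\frac1n\sum_{i=1}^ng_{x_i}(a_i+d),\qquad \mathbf a\in V^n,\ d\in V.$$

Extend it bilinearly to finitely supported distributions $\nu$ on $V^n$ and $\mu$ on $V$. Against $\nu$, the defender maximizes $P_1F_\nu$, where $F_\nu(z)=\mathbb E_{\mathbf a\sim\nu}\frac1n\sum_iF_{x_i}(a_i+z)$. Against $\mu$, the attacker maximizes $P_1(1-\mathbb E_{d\sim\mu}F_{x_i}(d+\cdot))$ separately for each $i$. So Theorem 1 supplies $\eta$-best responses for both players. We set $\eta=\alpha/30$.

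Suppose one player is restricted to mixtures of $t$ given strategies. Let that player run multiplicative weights against $\eta$-best responses, with payoffs estimated to within $\eta$. After $O(\eta^{-2}\log 2t)$ steps, the average regret is at most $\eta$ [9]. The two averaged strategies then form a $4\eta$-equilibrium of the restricted game.

Following Assos et al. [7], we alternate between such games. Start from any $\nu_0$. Round $t\ge1$ has two steps.

1. Restrict the attacker to $\nu_0,\dots,\nu_{t-1}$ and obtain a pair $(\bar\nu_t,\mu_t)$. With $u_t=\min_{s<t}U_n(\nu_s,\mu_t)$, we have $\max_dU_n(\bar\nu_t,d)\le u_t+4\eta$.

2. Restrict the defender to $\mu_1,\dots,\mu_t$ and obtain a pair $(\nu_t,\bar\mu_t)$. With $l_t=\max_{s\le t}U_n(\nu_t,\mu_s)$, we have $\min_{\mathbf a}U_n(\mathbf a,\bar\mu_t)\ge l_t-4\eta$.

While $u_t-l_t$ is large, each new defense resists all earlier attacks and each new attack breaks all earlier defenses. Under Gaussian noise, this cannot continue for long, whatever the dimension.

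**Lemma 4 (The cat and mouse game ends).** *Suppose that $N$ pairs $(\nu_t,\mu_t)$ and a number $c$ satisfy $U_n(\nu_s,\mu_t)\ge c+\eta$ for $s<t$, and $U_n(\nu_s,\mu_t)\le c$ for $s\ge t$. Then $\lfloor\log_2N\rfloor\le R^2/\eta^2$.*

**Corollary 4.1 (Empirical equilibrium).** *In time $\mathrm{poly}(m,n)\mathcal T$, one can compute finitely supported $\hat\nu$ and $\hat\mu$ such that*

$$\mathbb E\Big[\max_dU_n(\hat\nu,d)-\min_{\mathbf a}U_n(\mathbf a,\hat\mu)\Big]\le\alpha/2,$$

*where the expectation is over the algorithm's randomness.*

*Proof.* Run $\lceil\eta^{-1}2^{R^2/\eta^2+1}\rceil$ rounds, with total failure probability at most $\eta$ for all subroutines and estimates. Suppose none fails.

If $u_t-l_t>2\eta$, then $[l_t,u_t]$ contains $[c,c+\eta]$ for one of at most $1/\eta$ multiples $c$ of $\eta$. If this held in every round, the rounds sharing the most common $c$ would contradict Lemma 4. Hence some round has $u_t-l_t\le2\eta$.

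Estimate every $u_t$ and $l_t$ to within $\eta$, and return the pair $(\bar\nu_t,\bar\mu_t)$ with the smallest estimated difference. Its true difference is at most $6\eta$, so it is a $14\eta$-equilibrium. Allowing for failure, the expected gap is at most $15\eta=\alpha/2$. ∎

## 5 Generalization Properties of the Empirical Equilibrium

The robust accuracy of a defense $\mu$ at $x$ is $\phi_x(\mu)=\min_{a\in V}\mathbb E_{d\sim\mu}g_x(a+d)$. Let $\phi(\mu)$ be its mean under $p_X$. Let $\phi_n(\mu)=\min_{\mathbf a}U_n(\mathbf a,\mu)$ be its mean over $n$ independent samples. We compare the two uniformly over all distributions $\mu$ on $V$.

**Learning theory review.** Let $\psi_1,\dots,\psi_k$ be independent random functions from a Euclidean space to $[0,1]$, and let $\Delta=\frac1k\sum_j(\psi_j-\mathbb E\psi_j)$. We use the PAC-Bayes argument for Gaussian posteriors [16]. Since $\mathrm{KL}(\mathcal N(v,I/2)\|\mathcal N(0,I/2))=|v|^2$, the variational formula for relative entropy gives, for $\lambda>0$,

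$$\pm\lambda P_{1/2}\Delta(v)\le|v|^2+\log P_{1/2}e^{\pm\lambda\Delta}(0).$$

By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\lambda^2/(8k)$. Optimizing $\lambda$ yields, for either sign,

$$\mathbb E\sup_{|v|\le\rho}\pm P_{1/2}\Delta(v)\le\rho/\sqrt{2k}.\tag{6}$$

**Lemma 5 (Generalization for every classifier).** $\ \mathbb E\sup_\mu\big(\phi_n(\mu)-\phi(\mu)\big)\le2Rn^{-1/4}$.

*Proof.* Define

$$\Psi_x(y_1,\dots,y_k)=\min_{a\in V}\frac1k\sum_{j=1}^kP_{1/2}F_x(a+y_j).$$

Let $Y_1,\dots,Y_k$ be independent with law $\mu*\mathcal N(0,I/2)$. Jensen's inequality, together with (6) for $\psi_j=F_x(\cdot+Y_j)$, gives

$$0\le\phi_x(\mu)-\mathbb E\Psi_x(Y_1,\dots,Y_k)\le R/\sqrt{2k}$$

for every $x$ and $\mu$. The expectation here equals $\mathbb E_{\mathbf d\sim\mu^k}P_{1/2}\Psi_x(\mathbf d)$, and $|\mathbf d|\le R\sqrt k$.

Apply (6) again, now to the $n$ functions $\Psi_{x_i}$ on $\mathbb R^{mk}$. The quantity in the lemma is then at most $R/\sqrt{2k}+R\sqrt{k/(2n)}$. Take $k=\lceil\sqrt n\,\rceil$. ∎

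**The two strategies.** Let $n=\lceil(4R/\alpha)^4\rceil$. The empirical attack is defined only on the sample, so the attacker includes the test point in its sample.

- The strategy $s_D$ draws $n$ data points, runs Corollary 4.1, and plays $d\sim\hat\mu$.
- The strategy $s_A$ draws $n-1$ data points and a uniform position $i\in\{1,\dots,n\}$. Given $x$, it inserts $x$ at position $i$, runs Corollary 4.1, draws $\mathbf a\sim\hat\nu$, and plays $a_i$.

Each player's sample is part of that player's private randomness.

**Theorem 2 (The two strategies form an approximate Nash equilibrium).** *For every classifier and every data distribution, $(s_A,s_D)$ is an $\alpha$-equilibrium. Each strategy uses $O(R^4/\alpha^4)$ data points, accesses the classifier only through its labels, and runs in time $\mathrm{poly}(m)\mathcal T$.*

*Proof.* When $x\sim p_X$, the attacker's list is an i.i.d. sample independent of $i$. So for every $d$, Corollary 4.1 gives

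$$U(s_A,d)=\mathbb E\,U_n(\hat\nu,d)\le\mathbb E\,\phi_n(\hat\mu)+\alpha/2.$$

For every attack $a$, Lemma 5 gives

$$U(a,s_D)\ge\mathbb E\,\phi(\hat\mu)\ge\mathbb E\,\phi_n(\hat\mu)-\alpha/2.$$

Both players run the same algorithm on identically distributed samples, so $\mathbb E\,\phi_n(\hat\mu)$ is the same in the two displays. ∎

## 6 Hardness Properties: Can the exponents be improved?

The hard instances below are explicit polynomial-time classifiers with efficiently samplable data. The bounds therefore apply even to algorithms that see the classifier's description. Algorithms in this section are ordinary finite-precision randomized algorithms.

**Theorem 3 (Lower bounds on the exponent).** *Fix $c\in(0,1)$. Suppose that the strategies of a $\frac1{10}$-equilibrium can always be played in time $\mathrm{poly}(m)\exp(O(R^{\kappa-c}))$.*

*(a) If this holds for balls with $\kappa=3$, then the maximum of any cubic form on the unit sphere of $\mathbb R^N$ can be approximated within a constant factor in time $\exp(O(N^{1-c/3}))$.*

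*(b) If it holds for balls with $\kappa=8/3$, then ETH is false.*

*(c) If it holds with $\kappa=4$ for cubes $V=[-\theta,\theta]^m$, where $R=\theta\sqrt m$, then ETH is false.*

*The same conclusions hold for the best-response problem of Theorem 1.*

In order-three tensor PCA, one must detect a rank-one spike added to a Gaussian tensor. The algorithm in (a) would do so when the spike is a large constant times the injective norm of the noise. That task is conjectured to require time $\exp(N^{1-o(1)})$ [17, 18].

**Implications.** For fixed accuracy, the theorems have three consequences.

1. *The noise needed for tractability:* The $\ell_2$ game can be solved in polynomial time when $R=O((\log m/\log\log m)^{1/3})$. Under the tensor PCA conjecture, this fails for $R=(\log m)^{1/3+c}$, by padding the instances in (a) with unused coordinates.

2. *Provable attacks:* The attack $s_A$ is chosen without knowing the defense, yet it holds every defense to at most $\alpha$ above the value of the game. If the defense is known and can be sampled, Theorem 1 gives an attack that no adaptive attack can beat by more than $\alpha$.

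3. *Classifier-dependent smoothing:* Pal and Vidal argued that smoothing noise should be fitted to the classifier. The noise $\hat\mu*\mathcal N(0,\sigma^2I)$ does this for every classifier. In expectation, it is within $\alpha$ of the best Gaussian mixture with centers in $V$, even against an attacker who is shown $\hat\mu$.

## 7 Conclusion, Related Work and Future Directions

Gaussian smoothing makes the additive game solvable without assumptions on the decision boundary. Under the stated hypotheses, the logarithm of its cost grows as the cube of $\epsilon/\sigma$ for Euclidean balls and as the fourth power for cubes, up to lower-order factors.

The closest work is [1], which treats locally linear boundaries without the added noise. Meunier et al. [5] study mixed equilibria when the defender chooses among classifiers. Perdomo and Singer [6] compute attacks through best-response oracles, and show that such oracles are NP-hard to implement already for collections of linear classifiers. For smoothed classifiers, Salman et al. [3] give a gradient-based attack without a global guarantee. Mohapatra et al. [4] show that certificates become tight as derivatives of all orders are included, and implement the first-order case.

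Gaussian smoothing is known to permit approximation by functions of few directions [22, 23]. This suggests a polynomial dependence on $m$ for fixed $R$. However, applying it uniformly over a ball of radius $R$ and searching exhaustively leads to a cost doubly exponential in $R^2$. For halfspaces with a margin, nearly tight singly exponential bounds appear in [24]. We know of no earlier polynomial-time equilibrium algorithm for arbitrary smoothed classifiers, or of an earlier identification of the exponents $3$ and $4$.

Several ingredients are borrowed. Lemma 1 is the standard solution of the Gaussian Stein equation [11], and applying (2) twice is in the spirit of second-order Poincaré inequalities [12]. Lemma 2 combines multiplicative weights for answering queries [13], guessing the rounds in which a learner errs [14], and random Fourier features [15]. Trading entropy for concentration also underlies [25, 26]. The alternating scheme of Section 4 and its analysis through threshold patterns come from [7, 8]. The scaling in Theorem 3(c) resembles the birthday argument of [27]. The main new step is Lemma 3, which together with Lemma 2 lowers the exponent from $4$ to $3$.

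Three questions remain. Under ETH alone, we place the $\ell_2$ exponent only between $8/3$ and $3$. We have not optimized the sample size or the dependence on $\alpha$. Finally, our constants are far too large for practical use, and a practical version would be valuable.

## Broader Impact

Optimal attacks can be used both to audit systems and to harm them. The results here are theoretical. They identify when an evaluation of a noise-based defense can in principle be made conclusive, within an additive threat model and for a fixed data distribution.

## A Proof of Lemma 1

Let $X_t=b+t(a-b)+\sqrt{1-t^2}\,G$, so that $X_0=X$ and $X_1=a$. For $0<t<1$, Gaussian integration by parts gives

$$\begin{aligned}\frac d{dt}\mathbb Eg(X_t)&=(a-b)\cdot\mathbb E\nabla g(X_t)-\frac t{\sqrt{1-t^2}}\mathbb E[G\cdot\nabla g(X_t)]\\&=(a-b)\cdot\mathbb E\nabla g(X_t)-t\langle\Sigma,\mathbb E\nabla^2g(X_t)\rangle.\end{aligned}$$

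Integrate over $t$ and use $\nabla w(a)=\int_0^1t\,\mathbb E\nabla^2g(X_t)\,dt$. The derivatives are bounded by (1), which justifies the interchanges. ∎

## B Proof of Lemma 2

**The procedure.** Maintain a measure $p$, initially $p_0$, and let $K=\lceil800D\rceil$. On a query $(W,r)$, repeatedly toss a coin whose probability of heads is $1/(2L)$. After $K$ updates in total, treat heads as tails.

- On heads, *update*. Draw $\xi\sim\mathcal N(0,I/(4r^2))$ and $\theta$ uniformly from $[0,2\pi)$. Put $\varphi=\cos(\xi\cdot W-\theta)$ and replace $p$ by the measure proportional to $p\,e^{\varphi/20}$.
- On tails, *answer* and move to the next query. Draw $\lceil18\log 4L\rceil$ samples from $p$ and evaluate $W$ on them. Return a sampled value that is within $12r$ of more than half of the sampled values, or $0$ if there is none.

To sample from $p$, draw from $p_0$ and accept with probability $\exp(\sum_j(\varphi_j-1)/20)\ge e^{-K/10}$, where the $\varphi_j$ are the past updates. Allowing $\mathrm{poly}(L)e^{K/10}$ trials produces all samples for a query except with probability $1/(4L)$. In that exceptional case, return $0$. This gives the stated cost.

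Write $W_*=\mathbb E_{p_*}W$. Call a legal query *ready* if $p(|W-W_*|\le6r)\ge2/3$.

**Ready queries are answered well.** By Hoeffding's inequality, with probability at least $1-1/(2L)$ the sampling completes and more than half of the values lie within $6r$ of $W_*$. Each of these values qualifies as an answer. Any qualifying value is within $12r$ of one of them, because two majorities intersect. So the answer is good.

**Other legal queries permit progress.** Suppose a legal query is not ready, and put

$$\Delta(\xi)=(\mathbb E_{p_*}-\mathbb E_p)\cos(\xi\cdot(W-W_*)).$$

We have $\mathbb E_\xi\cos(\xi\cdot u)=e^{-|u|^2/(8r^2)}$. Legality and the inequality $e^{-s}\ge1-s$ therefore give

$$\mathbb E_\xi\Delta\ge\tfrac78-\tfrac23-\tfrac13e^{-9/2}>\tfrac15.$$

Since $\Delta\le2$, we have $\Delta\ge1/10$ with probability at least $1/20$. Given $\xi$, the phase $\theta$ is within $1/40$ of $\xi\cdot W_*$ modulo $2\pi$ with probability $1/(40\pi)$.

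So with probability at least $1/3000$, we have $\mathbb E_{p_*}\varphi-\mathbb E_p\varphi\ge1/20$. Call such an update *successful*. By (3), it reduces $\mathrm{KL}(p_*\|p)$ by at least $1/400-1/800=1/800$.

**The probability that all answers are good.** Call a step *lucky* in each of the following cases.

- The query is legal but not ready, and the step is a successful update.
- The query is ready, and the step returns a good answer.
- The query is illegal, and the step returns any answer.

Relative entropy is nonnegative, so a lucky history never calls for more than $K$ updates. Given such a history, a required update is lucky with probability at least $1/(6000L)$. A required answer is lucky with probability at least $(1-1/(2L))^2$. Backward induction on the numbers of remaining updates and answers shows that all steps are lucky with probability at least

$$(6000L)^{-K}\big(1-\tfrac1{2L}\big)^{2L}\ge\tfrac14(6000L)^{-K}.\qquad∎$$

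## C Proof of Lemma 3

**A field whose mean is $w(a_*)$.** Let $w$ be as in Lemma 1 and put $H=\nabla w(a_*)$. By (1), $|w|\le1$ and $|H|\le1$. Define

$$\tilde w(y)=\int_0^1\mathbb E\,(\nabla P_{1-t^2/S}F)\big(b+t(y-b)+\sqrt{1-t^2}\,G\big)\,dt.$$

Under $p_*$, the noise in $Y$ restores the missing variance $t^2/S$. Hence $\mathbb E\tilde w(Y)=w(a_*)$ and $\mathbb E\nabla\tilde w(Y)=H$. Since $1-t^2/S\ge\frac12$, (1) gives $|\nabla\tilde w|^2\le2$ and $|\nabla^2\tilde w|^2\le16/3$. By (2),

$$\mathbb E|\tilde w(Y)-w(a_*)|^2\le2/S,\qquad\mathbb E|\nabla\tilde w(Y)-H|^2\le6/S.\tag{7}$$

**Evaluating the field.** The seed consists of $\lceil8m^2S^2\rceil$ independent tuples $(t,Z,Z',\zeta)$, where $t$ is uniform on $[0,1]$ and $Z,Z'$ are standard Gaussians. For each tuple, put

$$s=\sqrt{1-t^2/S},\qquad z=b+t(Y-b)+\sqrt{1-t^2}\,\Sigma^{1/2}Z'+sZ.$$

Let $\hat w$ be the average of $F(z;\zeta)Z/s$, and let $\hat H$ be the average of $tF(z;\zeta)(ZZ^\top-I)/s^2$. By (1), given $Y$, these are unbiased for $\tilde w(Y)$ and $\nabla\tilde w(Y)$. The summands have second moments at most $2m$ and $4m(m+1)$. Thus each average has mean squared error at most $1/S^2$.

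**First query.** Ask for $\hat H$ with $r_1=3/\sqrt S$. This is legal by (7). A good answer $A_0$ satisfies $|A_0-H|\le\beta$, where $\beta=54/\sqrt S$. Put

$$A=A_0-(\beta+1/R)\,\Sigma/|\Sigma|,$$

omitting the last term if $\Sigma=0$. Then

$$|A-H|\le2\beta+1/R,\qquad\langle\Sigma,A\rangle\le\langle\Sigma,H\rangle-|\Sigma|/R.\tag{8}$$

**Second query.** Ask for $\hat w-A(Y-b)$, whose mean is $w(a_*)-A(a_*-b)$. By (2), (7) and (8), its variance is at most

$$\frac1{S^2}+\frac1S\,\mathbb E|\nabla\tilde w(Y)-A|^2\le\frac7{S^2}+\frac{(2\beta+1/R)^2}S=:r_2^2.$$

So the query is legal with $r_2=O(1/S+1/(R\sqrt S))$. Let $\ell$ be a good answer.

**Third query.** Ask for $b\cdot Y$ with $r_3=R/\sqrt S$. This is legal because $|b|\le R$. Let $\tau$ be a good answer.

**The polynomial.** With $\lambda=\sqrt S/R^2$, define

$$Q(a)=(a-b)\cdot\big(\ell+A(a-b)\big)-\lambda(b\cdot a-\tau)^2.$$

The coefficient bound follows from $|A|=O(1)$, $|\ell|=O(R)$ and $|\tau|=O(R^2)$. Since $|a_*-b|\le2R$,

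$$\begin{aligned}Q(a_*)&\ge(a_*-b)\cdot w(a_*)-36Rr_2-\lambda(18r_3)^2\\&=(a_*-b)\cdot w(a_*)-O(R/S+1/\sqrt S).\end{aligned}$$

By (8) and $\mathbb E(b\cdot X-\tau)^2\ge b^\top\Sigma b$,

$$\mathbb EQ(X)\le\langle\Sigma,H\rangle-|\Sigma|/R-\lambda b^\top\Sigma b.$$

Subtracting and applying Lemma 1, we obtain

$$Q(a_*)-\mathbb EQ(X)\ge g(a_*)-\mathbb Eg(X)+\frac{|\Sigma|}R+\lambda b^\top\Sigma b-O(R/S+1/\sqrt S).\tag{9}$$

**Returning to the ball.** We have $|X-\Pi X|\le(|X|^2-R^2)_+/(2R)$. Also $\mathbb E|X|^2\le R^2$ and $\operatorname{Var}|X|^2=4b^\top\Sigma b+2|\Sigma|^2$. Since $g$ is $1$-Lipschitz,

$$\mathbb Eg(X)-\mathbb Eg(\Pi X)\le\frac{|\Sigma|+\sqrt{b^\top\Sigma b}}R\le\frac{|\Sigma|}R+\lambda b^\top\Sigma b+\frac1{4\sqrt S}.$$

Together with (9), this proves (4).

**General $V$.** Take $\Sigma=0$ and ask for $\hat w$ with $r=2/\sqrt S$, which is legal by (7). A good answer $\ell$ is within $36/\sqrt S$ of $w(a_*)$. Lemma 1 then gives (5). ∎

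## D Proof of Lemma 4

Let $p_t=\mu_t*\mathcal N(0,I)$, so that $U_n(\nu_s,\mu_t)=\mathbb E_{p_t}F_{\nu_s}$. By convexity, $\mathrm{KL}(p_t\|\mathcal N(0,I))\le R^2/2$.

Start with $p=\mathcal N(0,I)$ and an interval of $2^k$ indices, where $k=\lfloor\log_2N\rfloor$. Let $s$ be the last index in the lower half of the interval.

- If $\mathbb E_pF_{\nu_s}\le c+\eta/2$, keep the upper half and reweight $p$ by $e^{2\eta F_{\nu_s}}$.
- Otherwise, keep the lower half and reweight $p$ by $e^{-2\eta F_{\nu_s}}$.

By (3), this reduces $\mathrm{KL}(p_t\|p)$ by at least $\eta^2/2$ for every index $t$ that is kept. One index survives $k$ repetitions, so $k\eta^2/2\le R^2/2$. ∎

## E Proof of Theorem 3

For a polynomial $q$ on $\mathbb R^N$, obtain $\hat q$ by replacing each monomial with the corresponding product of monic Hermite polynomials. The Hermite expansion gives

$$\mathbb E\hat q(a+Z)=q(a),\qquad\operatorname{Var}\hat q(a+Z)=\sum_{k\ge1}|\nabla^kq(a)|^2/k!.\tag{10}$$

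Let $f_0(z)=-1$ if $\hat q(z)\ge t$, and $f_0(z)=+1$ otherwise. In each construction below, $f_0(0)=+1$. Put $g(a)=\Pr[f_0(a+Z)=+1]$.

Call the instance *safe* if $\min_Vg\ge0.9$ and *unsafe* if $\min_Vg\le0.1$. A $\frac1{10}$-best response distinguishes the two by sampling. We first construct such instances, with $N$ large, and then embed them in games.

**(a) Cubic forms.** Let $q(a)=\Gamma(a,a,a)$ for a symmetric tensor $\Gamma$, and let $\Lambda=\max_{|u|=1}q(u)$. By Banach's theorem on symmetric multilinear forms, $|\Gamma(u,v,w)|\le\Lambda$ for all unit vectors. So for $|a|\le R$,

$$|\Gamma(a,a,\cdot)|\le\Lambda R^2,\qquad|\Gamma(a,\cdot,\cdot)|\le\Lambda R\sqrt N,\qquad|\Gamma|\le\Lambda N.$$

Take $R^3=100N$ and $t=150N$. The variance in (10) is at most

$$\Lambda^2(9R^4+18NR^2+6N^2)\le7\Lambda^2N^2,$$

and $\max_Vq=100\Lambda N$. By Chebyshev's inequality, the instance is safe if $\Lambda\le1$ and unsafe if $\Lambda\ge2$. Since $|\Gamma|/N\le\Lambda\le|\Gamma|$, testing $O(\log N)$ rescalings of $\Gamma$ approximates $\Lambda$ within a constant factor.

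**The starting point for (b) and (c).** We use the following standard consequence of ETH, obtained from sparsification [19], quasilinear PCPs [20] and the linear-size reduction to bounded-degree Max-Cut [21]. The input is a number $s\ge0$ and a symmetric $N\times N$ matrix $B$ with zero diagonal and operator norm at most $1$. For some constant $\gamma\in(0,1)$, no algorithm running in time $\exp(N^{1-\Omega(1)})$ distinguishes

$$\text{YES: }\max_{\chi\in\{\pm1\}^N}\chi^\top B\chi\ge(s+3\gamma)N\qquad\text{from}\qquad\text{NO: }\max_{\chi\in\{\pm1\}^N}\chi^\top B\chi\le sN.$$

In both parts, $t=(s+2\gamma)N$, $u=a/\theta$, and $K$ is a large constant depending on $\gamma$.

**(b) The ball.** Let $\theta=KN^{-1/8}$ and $R=\theta\sqrt N=KN^{3/8}$, so that $|u|^2\le N$. Put

$$\mathcal E=\sum_j(u_j^2-1)^2,\qquad q(a)=u^\top Bu-2\mathcal E/\gamma.$$

In the YES case, some $u=\chi$ has $\mathcal E=0$ and $q\ge t+\gamma N$. In the NO case, the inequality $|u-\operatorname{sgn}u|^2\le\mathcal E$ gives

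$$u^\top Bu\le sN+2\sqrt{N\mathcal E}\le(s+\gamma)N+\mathcal E/\gamma.$$

Hence $q\le t-\gamma(N+\mathcal E)$ throughout the ball.

We have $\sum_ju_j^4\le N+\mathcal E$ and $\sum_ju_j^6\le(N+\mathcal E)^{3/2}$. So with derivatives taken in $u$, $|\nabla q|^2=O_\gamma((N+\mathcal E)^{3/2})$, and $|\nabla^kq|^2=O_\gamma(N+\mathcal E)$ for $k=2,3,4$. The variance in (10) is therefore

$$O_\gamma\big(\theta^{-2}(N+\mathcal E)^{3/2}+\theta^{-8}(N+\mathcal E)\big)\le O_\gamma\big(N^{-1/4}+K^{-8}\big)(N+\mathcal E)^2.$$

By Chebyshev's inequality, NO instances are safe and YES instances are unsafe.

**(c) The cube.** Let $\theta=KN^{-1/4}$, so that $R=KN^{1/4}$, and put $q(a)=u^\top Bu$. This polynomial is multilinear, so its maximum over $V$ is attained at a vertex. For $\|a\|_\infty\le2\theta$, the variance in (10) is at most

$$16N\theta^{-2}+2N\theta^{-4}\le3N^2/K^4.\tag{11}$$

Again NO instances are safe and YES instances are unsafe.

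**From best responses to equilibria.** We construct games in which the defender cannot rescue an unsafe instance.

For balls, use $k=\lceil400R^2\rceil$ blocks of $N$ coordinates, and one index coordinate. The data is uniform on $k$ points, where $x_i$ has index coordinate $iN$ and is zero elsewhere. The classifier rounds the index coordinate to recover $i$ and applies $f_0$ to block $i$. Since $R=o(N)$, it recovers $i$ with probability $1-o(1)$ under all perturbations.

If the instance is safe, $d=0$ guarantees accuracy $0.9-o(1)$. If it is unsafe, the attacker plays a minimizer of $g$ in block $i$. The blocks of any $d$ have average norm at most $R/\sqrt k\le0.05$, and $g$ is $1$-Lipschitz. So the accuracy is at most $0.15+o(1)$.

For cubes, let $x=N\varsigma$ with $\varsigma$ uniform in $\{\pm1\}^N$, and put $f(z)=f_0(|z_1|-N,\dots,|z_N|-N)$. With probability $1-o(1)$, the input to $f_0$ is the coordinatewise product $\varsigma\circ(a+d+Z)$. In the NO case, $d=0$ again guarantees accuracy $0.9-o(1)$.

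In the YES case, the attacker plays $\theta\,\varsigma\circ\chi$. For any $d$, the vector $e=\varsigma\circ d/\theta$ has independent centered entries bounded by $1$. So $(\chi+e)^\top B(\chi+e)$ has mean $\chi^\top B\chi$ and variance $O(N)$. By (11) and Chebyshev's inequality, the accuracy is at most $0.1+o(1)$.

Thus a $\frac1{10}$-equilibrium has accuracy at least $0.8-o(1)$ on safe instances and at most $0.25+o(1)$ on unsafe ones. Simulating it a constant number of times distinguishes the two. In all three constructions, $m=\mathrm{poly}(N)$ and $R^\kappa=O(N)$. The simulation therefore takes time $\exp(O(N^{1-c/\kappa}))$, which proves the theorem. ∎
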